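\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\Cov}{\mathop{\rm Cov}}

\title{\bf The Worst-Case Price of\\ Density-Free Copula Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setcitestyle{authoryear,open={(},close={)}}
\maketitle

\begin{abstract}
Estimators built on the copula function need no density, and the hope is that they lose little of the efficiency of the likelihood. We determine how much they must lose in the worst case. Consider any estimator that sees $n$ observations of dimension $d$ and learns the model only by evaluating its copula function, exactly and adaptively, at $Q$ points. With known marginals, finite differences give it the likelihood of $k=\min\{n,\lfloor Q/2^d\rfloor\}$ observations. We prove that nothing more can be guaranteed. Take any copula model with a compact parameter set and $L^1$-continuous densities. Arbitrarily close to it in Le Cam distance there is a class of smooth models on which the best such estimator has, up to an arbitrarily small error, the Bayes risk of $k$ observations. Within extreme-value copulas the lower bound holds with $2^{d-1}$ in place of $2^d$. For linear families with densities in $[1/2,3/2]$ and Fisher information at least $I\in(0,1)$, the minimax mean squared error is within a factor $1\pm\eta$ of $1/(kI)$, provided that $k\ge B$ and derivatives of size $Bd^5n^{2/d}$ are allowed, where $B$ depends only on $I$ and $\eta$. Finally, if learning parity with noise is hard, there are copula families that can be evaluated and simulated in linear time and estimated with variance at most $1/n$, but for which no polynomial-time estimator improves asymptotically on a constant.
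\end{abstract}

\newpage

\section{Introduction}

A copula is the distribution function that remains when the marginals of a random vector are made uniform. Many dependence models are specified through this function, and their densities are much harder to obtain. In the study of environmental extremes, the density of a max-stable vector is a sum over all partitions of its coordinates, which puts direct use of the likelihood out of reach in moderate dimensions \citep{castruccio2016}. Products of copulas \citep{liebscher2008} and the related graphical models of \cite{huang2011} raise the same difficulty.

This has motivated estimators that use only values of the distribution function. Examples are the minimum distance estimators of \cite{tsukahara2005} and the estimators of extremal dependence of \cite{yuen2014} and \cite{einmahl2018}. \cite{eguchi2025} introduced the minimum copula divergence estimator (MCDE), which compares the model copula with the empirical copula at the pseudo-observations; see also \cite{okhrin2026}. Eguchi and Kato stress that the method is robust and needs no partial derivatives of the copula. In simulations up to dimension $20$ they find only a small loss of efficiency against the maximum likelihood estimator (MLE). Their proposal raises a question that does not depend on the choice of a divergence: can a few values of the copula function per observation take the place of the density?

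We answer this question in the minimax sense. The $2^d$ corners of a small box give the likelihood of one observation, so $Q$ evaluations give the likelihood of
\begin{equation}\label{k}
k=\min\{n,\lfloor Q/2^d\rfloor\}
\end{equation}
observations. We show that this crude method is optimal, constant included, among all estimators that learn the model by evaluation. Theorem~\ref{exact} proves it at every finite $n$ and $Q$, for classes that reproduce the statistical content of any given compact, $L^1$-continuous copula model. Theorem~\ref{extreme} shows that restricting to extreme-value copulas saves at most a factor of two. Theorem~\ref{efficiency} concerns linear families with bounded densities whose derivatives are polynomial in $d$ as long as $n$ is at most exponential in $d$. There, $q\le2^d$ evaluations per observation buy the fraction $q/2^d$ of the Fisher information when $k$ is large. The MCDE has $q=1$. Theorem~\ref{robust} shows that under contamination, unlimited data do not lower the threshold $2^d$. These four results need no complexity assumption. Theorem~\ref{closed} shows, under a standard cryptographic assumption, that a short formula for the copula together with a fast simulator is not enough either.

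The closest earlier results that we know are algebraic. Computing the mixed derivative of a polynomial exactly from its values takes exponentially many evaluations \citep{gurvits2004}. The reason is that $x_1\cdots x_d$ has Waring rank $2^{d-1}$; see \cite{ranestad2011} and \cite{pratt2019}. Such results do not bound a statistical risk. An estimator needs only rough information about the density, it can exploit positivity, it can share evaluations among observations, and it can learn about the model from the data. Our proof turns the partial derivative matrix of \cite{nisan1997} into a Gaussian perturbation that is negligible in the density but dominates any fewer than $2^d$ values of the copula. It uses the inequality between trace and rank familiar from \cite{alon2009}. Gaussian priors for problems with linear information are standard in information-based complexity \citep{traub1988}. \cite{gerber2022} study the analogous trade-off between data and model access when the access is by simulation.

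Section 2 defines the estimators under study. Section 3 states the results, and Section 4 discusses their scope. The proofs are collected in four appendices.

\section{Copula models and their evaluation}

Let $d\ge2$ and let $\Theta$ be a compact subset of a Euclidean space. A copula model is a family ${\cal M}=\{C_\theta:\theta\in\Theta\}$ of copulas on $[0,1]^d$, measurable in $\theta$. We write $\partial_j=\partial/\partial u_j$ and $\partial=\partial_1\cdots\partial_d$, so that a smooth copula has density $c_\theta=\partial C_\theta$. The observations $\bm U_1,\dots,\bm U_n$ are independent draws from $C_\theta$. Unless we say otherwise, the marginals are known and the $\bm U_i$ are seen directly. Our lower bounds then apply also to rank-based estimators, which see only the pseudo-observations $\hat U_{ij}={\rm rank}(U_{ij})/(n+1)$.

\subsection{Estimators based on the copula function}

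An \emph{evaluation} of the model at $\bm u\in[0,1]^d$ returns the whole function $\theta\mapsto C_\theta(\bm u)$ without error. Differentiation and optimization in $\theta$ are therefore free.

A \emph{$Q$-evaluation estimator} sees the data, makes at most $Q$ evaluations and returns an estimate. Each point may depend measurably on the data, on earlier answers and on independent randomization. Computation is unrestricted. The estimator may be designed for a given class of models, but it is not told which member of the class it is evaluating.

The loss functions of \cite{eguchi2025} involve the model only through $C_\theta(\hat{\bm U}_1),\dots,C_\theta(\hat{\bm U}_n)$. Hence every MCDE is an $n$-evaluation estimator, whatever its exponent. A minimum distance estimator computed by quadrature on $Q$ nodes is a $Q$-evaluation estimator.

Fix a prior on $\Theta$ and a continuous loss $\ell:\Theta\times\Theta\to[0,1]$. Let $b(\hat\theta,{\cal M})$ be the expected loss of $\hat\theta$ in the model ${\cal M}$. Let $b_j({\cal M})$ be the Bayes risk from $j$ observations when ${\cal M}$ is completely known. Two models are within \emph{Le Cam distance} $\eta$ if each can be carried to within $\eta$ of the other in total variation, uniformly in $\theta$, by a Markov kernel free of $\theta$. Their values of $b_j$ then differ by at most $j\eta$.

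\subsection{Estimation by finite differences}

\begin{proposition}\label{fd}
Let $k$ be given by \eqref{k}. Round $\bm U_1,\dots,\bm U_k$ to the boxes of a dyadic grid and apply the Bayes rule for the rounded data. This is a $Q$-evaluation estimator. In every model ${\cal M}$ its expected loss tends to $b_k({\cal M})$ as the mesh tends to zero.
\end{proposition}

Indeed, the probability of a box is the alternating sum of $C_\theta$ over its $2^d$ corners, and the Bayes rule depends on the model only through the likelihood. The posterior expected loss of each decision converges by the martingale convergence theorem. The convergence is uniform over decisions because $\ell$ is uniformly continuous.

Counting corners does not give a converse. A checkerboard copula is affine in each variable inside each box of its grid. Thus $s\mapsto C(\bm u+s\bm 1)$ is locally a polynomial of degree at most $d$, and the coefficient of $s^d$ is the density. For checkerboard models of any known resolution, $d+1$ evaluations per observation therefore suffice. See \cite{broadrick2024} for a related equivalence for binary variables. A lower bound has to rule out every device of this kind.

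\section{The price of an observation}

\subsection{The exact exchange rate}

Our main result says that Proposition~\ref{fd} cannot be improved, whatever the statistical content of the model.

\begin{theorem}\label{exact}
Let $n\ge1$ and $\eta>0$. Let ${\cal M}$ be a copula model whose densities are continuous in $\theta$ as elements of $L^1$. There is a class $\mathfrak C$ of copula models on $\Theta$, with positive $C^\infty$ densities and each within Le Cam distance $\eta/n$ of ${\cal M}$, such that for every $Q\ge0$, every prior and every loss $\ell$,
\[
\Bigl|\,\inf_{\hat\theta}\ \sup_{{\cal M}'\in\mathfrak C}b(\hat\theta,{\cal M}')-b_k({\cal M})\Bigr|\le\eta,
\qquad k=\min\{n,\lfloor Q/2^d\rfloor\}.
\]
The infimum is over all $Q$-evaluation estimators.
\end{theorem}

The proof is in Appendix 2 and rests on the construction in Appendix 1. Someone who knows the density of a member of $\mathfrak C$ attains the risk $b_n({\cal M})$ up to $\eta$. With $2^d-1$ evaluations, the data are essentially worthless. The class is chosen before the estimator, so the difficulty does not come from an unknown resolution.

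The obstruction persists among extreme-value copulas, that is, copulas with $C(u_1^s,\dots,u_d^s)=C(\bm u)^s$ for all $s>0$. For these, evaluating the copula is the same as evaluating the stable tail dependence function.

\begin{theorem}\label{extreme}
Under the assumptions of Theorem~\ref{exact}, there is a class $\mathfrak C$ of extreme-value copula models, each within Le Cam distance $\eta/n$ of ${\cal M}$, such that for every $Q$, prior and loss, every $Q$-evaluation estimator satisfies
\[
\sup_{{\cal M}'\in\mathfrak C}b(\hat\theta,{\cal M}')\ge b_{k'}({\cal M})-\eta,
\qquad k'=\min\{n,\lfloor Q/2^{d-1}\rfloor\}.
\]
\end{theorem}

This is also proved in Appendix 2. By Proposition~\ref{fd}, the price $2^{d-1}$ is correct up to a factor of two.

\subsection{Efficiency and robustness in smooth models}

The models of Theorem~\ref{exact} may oscillate very fast. We now control their smoothness. Let $\mathfrak F(I,L)$ consist of all copula models with densities
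\[
c_\theta=1+\theta f,\qquad |\theta|\le\tfrac12,
\]
where $f$ is $C^\infty$, $|f|\le1$, $|\partial_jf|\le L$ for all $j$, and the Fisher information $I(\theta)=\int f^2/(1+\theta f)$ is at least $I$ for all $\theta$. Here $|\partial\log C_\theta/\partial\theta|\le2$, so these models are power-bounded in the sense of \cite{eguchi2025}. Put
\[
R(n,Q)=\inf_{\hat\theta}\ \sup_{{\cal M}\in\mathfrak F(I,L)}\ \sup_{|\theta|\le1/2}\E(\hat\theta-\theta)^2,
\]
with the infimum over $Q$-evaluation estimators. The constant estimator $0$ has maximal risk $1/4$.

The \emph{finite-difference MLE} maximizes $\sum_{i\le k}\log(1+\theta\tilde f_i)$ over $|\theta|\le1/2$. Here $\tilde f_i$ is the average of $f$ over the box containing $\bm U_i$ in a sufficiently fine grid, and it costs $2^d$ evaluations. The rank-based version uses the box containing $\hat{\bm U}_i$.

\begin{theorem}\label{efficiency}
Let $I,\eta\in(0,1)$. There is $B=B(I,\eta)$ such that the following hold for all $d\ge2$, all $n$ and $Q$, and all $L\ge Bd^5n^{2/d}$.
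\begin{itemize}
\item[]$\rm (i)$. If $k\ge B$, then
\[
\frac{1-\eta}{kI}\le R(n,Q)\le\frac{1+\eta}{kI}.
\]
The finite-difference MLE attains the upper bound. So does its rank-based version if $n\ge Bkd^2L^2$.
\item[]$\rm (ii)$. If $Q\le(1-\eta)2^d$, then $R(n,Q)\ge(1-\eta)/4$.
\end{itemize}
\end{theorem}

Appendix 3 contains the proof. When $n$ is at most exponential in $d$, the factor $n^{2/d}$ is bounded and $L$ may be taken of order $d^5$.

Consider the budget $Q=n$ of the MCDE. Until $n$ is nearly $2^d$, no estimator with this budget is materially better than a constant on $\mathfrak F(I,L)$. Once $n/2^d$ is large, its maximal risk is at least about $2^d$ times that of the MLE. For large $d$ and $n$ at most exponential in $d$, a rank-based estimator attains this factor. No choice of divergence, weights or evaluation points can improve on it.

We next let the data come from $(1-\varepsilon)C_\theta+\varepsilon C_*$, where $C_*$ is an arbitrary copula. This is the contamination that motivates the MCDE.

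\begin{theorem}\label{robust}
Let $I,\eta\in(0,1)$ and $0<\varepsilon\le1/2$. Consider the maximal mean squared error over $\mathfrak F(I,L)$, $\theta$ and $C_*$.
\begin{itemize}
\item[]$\rm (i)$. For the finite-difference MLE with $k\ge1$, it is at most $K(1/k+\varepsilon^2)$, where $K$ depends only on $I$.
\item[]$\rm (ii)$. There is $B=B(I,\eta,\varepsilon)$ such that, if $L\ge Bd^5$ and $Q\le(1-\eta)2^d$, it is at least $(1-\eta)/4$ for every $Q$-evaluation estimator. This holds even if the estimator is told the exact distribution of the data.
\end{itemize}
\end{theorem}

The proof is at the end of Appendix 3.

\subsection{Models in closed form}

In practice one has a formula for $C_\theta$, and a formula might reveal more than its values. A lower bound in that setting needs a complexity assumption. We use the decision form of \emph{learning parity with noise} (LPN); see \cite{blum1993}.

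\vspace{2mm}
\noindent{\bf LPN assumption}. Let $\bm A\in\mathbb F_2^{16\kappa\times\kappa}$, $\bm s\in\mathbb F_2^\kappa$ and $\bm y\in\mathbb F_2^{16\kappa}$ be uniform, and let $\bm e$ have independent Bernoulli$(1/8)$ entries, all four being independent. Every randomized polynomial-time algorithm has advantage $\kappa^{-\omega(1)}$ in distinguishing $(\bm A,\bm A\bm s+\bm e)$ from $(\bm A,\bm y)$.
\vspace{2mm}

For $\kappa\ge2$ take disjoint index sets $S_{jl}$ of size $\kappa$, where $j\le16\kappa$ and $l\le\kappa$, and put $S_j=\bigcup_lS_{jl}$. Each index $i$ owns two coordinates $(u_i,v_i)$, so that $d=32\kappa^3$. Let
\[
B_0(u,v)=\min(2\sqrt u,1)\max(2\sqrt v-1,0),\qquad B_1(u,v)=B_0(v,u),
\]
\[
R_S(x)=\prod_{i\in S}\frac{B_0+B_1}{2}(u_i,v_i)+x\prod_{i\in S}\frac{B_0-B_1}{2}(u_i,v_i).
\]
For a binary matrix $\bm A$ and $0\le\theta\le1$ define
\begin{equation}\label{lpn}
C^{\bm A}_\theta=\prod_l\Bigl\{\frac12\sum_{s=0}^1\prod_jR_{S_{jl}}\bigl((-1)^{A_{jl}s}\bigr)\Bigr\}
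\times\Bigl\{(1-\theta)\prod_jR_{S_j}(0)+\theta\prod_jR_{S_j}(\tfrac34)\Bigr\}.
\end{equation}
This is a product of two copulas evaluated at the square roots of the arguments, as in \cite{liebscher2008}.

\begin{theorem}\label{closed}
For every $\bm A$, \eqref{lpn} is a copula model that can be evaluated and simulated with $O(d)$ elementary operations.
\begin{itemize}
\item[]$\rm (i)$. For every $\bm A$ and $n$, there is an unbiased estimator of $\theta$ with variance at most $1/n$. There is also a rank-based estimator with mean squared error $O(d^2/n)$.
\item[]$\rm (ii)$. Assume LPN, and let $n$ be polynomial in $d$. For every randomized polynomial-time estimator that is given $\bm A$ and the data, the mean squared error averaged over uniform $\bm A$ and uniform $\theta\in\{0,1\}$ is at least $1/4-o(1)$ as $d\to\infty$.
\end{itemize}
\end{theorem}

See Appendix 4 for the proof. The value $1/4$ is the risk of the constant $1/2$. Part (ii) also covers polynomial-time methods that simulate from the model, such as those based on maximum mean discrepancy \citep{alquier2023}.

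\section{Concluding remarks}

In the worst case, $2^d$ values of the copula function are worth one observation, and fewer are worth nothing. A guarantee that a cheaper density-free method is nearly efficient must therefore use special structure of the family. Bounded densities, power-boundedness and max-stability do not supply such structure. Under LPN, neither does a short formula.

These are statements about classes of models, and they do not contradict the good performance that \cite{eguchi2025} observe for particular families. The standard Archimedean families, for instance, have densities that can be computed quickly \citep{hofert2012}. Our hard classes depend on $n$, and in Theorem~\ref{efficiency} some such dependence is unavoidable: for fixed $d$ and $L$, a grid whose size does not depend on $n$ determines $f$ to any prescribed accuracy. We have not tried to optimize the threshold $d^5n^{2/d}$. The extreme-value models of Theorem~\ref{extreme} are close to comonotone, and the exact price for that class, between $2^{d-1}$ and $2^d$, remains open.

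\subsection*{Appendix 1}

We construct a random function that hides a signal from fewer than $2^d$ evaluations. Here $d\ge1$.

Let $0<\delta<1/4$, $0<\lambda<1$ and $\omega\ge2/(\delta\lambda^2)$. Choose a $C^\infty$ function $\chi:[0,1]\to[0,1]$ that vanishes near $0$ and $1$, equals $1$ on $[\delta,1-\delta]$, and has $|\chi'|\le2/\delta$ and $|\chi''|=O(\delta^{-2})$. Let $\psi_1,\dots,\psi_d$ be $C^\infty$ functions on $\mathbb R$ with $|\psi_j|\le1$ and $|\psi_j'|\le1$. Put
\[
\phi_{j,p}(t)=\frac{\chi(t)\{\lambda\psi_j(\omega t)\}^p}{\lambda\omega},\qquad p=0,1,2.
\]
Then $\phi_{j,0}\phi_{j,2}=\phi_{j,1}^2$, and
\begin{equation}\label{first}
|\phi_{j,0}'|\le\lambda,\qquad|\phi_{j,1}'(t)-\chi(t)\psi_j'(\omega t)|\le\lambda^2,\qquad|\phi_{j,2}'|\le3\lambda.
\end{equation}
For $\alpha\in\{0,1,2\}^d$ let $\Phi_\alpha(\bm t)=\prod_j\phi_{j,\alpha_j}(t_j)$ and $\nu(\alpha)=\#\{j:\alpha_j\ne1\}$. The \emph{signal} and the \emph{mask} are
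\[
\Phi=\Phi_{\bm1},\qquad N=\sum_{\alpha\ne\bm1}2^{-\nu(\alpha)/2}G_\alpha\Phi_\alpha,
\]
where the $G_\alpha$ are independent standard normal variables. Put $\rho=(1+5\lambda)^d-1$. Expanding the products and using \eqref{first} gives
\begin{equation}\label{small}
\Bigl|\partial\Phi(\bm t)-\prod_j\chi(t_j)\psi_j'(\omega t_j)\Bigr|+\sum_{\alpha\ne\bm1}|\partial\Phi_\alpha(\bm t)|\le\rho.
\end{equation}
So the mixed derivative of the mask is small when $\lambda$ is small. The first inequality below shows that its values hide the signal regardless of $\lambda$.

\begin{lemma}\label{rank}
Let $\Lambda$ be a linear combination of evaluations at $q<2^d$ points, and let $\bm x\in[0,1]^d$. Then
\[
(\Lambda\Phi)^2\le\frac{q}{2^d-q}\Var(\Lambda N),\qquad
\Cov\{\Lambda N,\partial N(\bm x)\}^2\le\frac{\rho^2q}{2^d-q}\Var(\Lambda N).
\]
\end{lemma}

\begin{proof}
Consider the $2^d\times2^d$ matrix
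\[
\Gamma(\bm t)=\bigotimes_{j=1}^d\begin{pmatrix}\phi_{j,1}(t_j)&\phi_{j,0}(t_j)\\ \phi_{j,2}(t_j)&\phi_{j,1}(t_j)\end{pmatrix}.
\]
Each factor is singular, so $\Gamma(\bm t)$ has rank at most one and $\Lambda\Gamma$ has rank at most $q$. All diagonal entries of $\Gamma$ equal $\Phi$. For $\alpha\ne\bm1$, the function $\Phi_\alpha$ occupies $2^{d-\nu(\alpha)}$ off-diagonal positions. Hence
\[
2^{-d}\|\Lambda\Gamma\|_F^2=(\Lambda\Phi)^2+\Var(\Lambda N).
\]
Let $z$ be $2^{-d}$ times the sum of the singular values of $\Lambda\Gamma$. Taking the trace gives $|\Lambda\Phi|\le z$. By the Cauchy--Schwarz inequality,
\[
z^2\le q\,4^{-d}\|\Lambda\Gamma\|_F^2\le q\,2^{-d}\{z^2+\Var(\Lambda N)\}.
\]
Thus $z^2\le q\Var(\Lambda N)/(2^d-q)$, which proves the first inequality.

Let $D$ be the off-diagonal part of $\partial\Gamma(\bm x)$. The $j$th factor of $\partial\Gamma$ is $\phi_{j,1}'$ times the identity plus an antidiagonal matrix of operator norm at most $3\lambda$. Expanding the tensor product gives $\|D\|_{\rm op}\le\rho$. The covariance equals $2^{-d}\,{\rm tr}\{D^\top\Lambda\Gamma\}$, so its modulus is at most $\rho z$.
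\end{proof}

\begin{lemma}\label{seq}
Let $\sigma>0$ and $s\in\mathbb R$. Suppose that $F=s\Phi+\sigma N$ is evaluated adaptively at a random number $\tau<2^d$ of points. Let ${\cal T}$ be the record of points and answers, and $P_s$ its law. Then, for every $\bm x$,
\[
{\rm KL}(P_s\|P_0)\le\frac{s^2}{2\sigma^2}\,\E_s\frac{\tau}{2^d-\tau},\qquad
\E_s\bigl[\E_s\{\partial N(\bm x)\mid{\cal T}\}^2\bigr]\le\rho^2\,\E_s\frac{\tau}{2^d-\tau}.
\]
\end{lemma}

\begin{proof}
Write $N(\bm t)=\langle G,v(\bm t)\rangle$, and apply the Gram--Schmidt process to the vectors $v(\bm t)$ at the successive points.

Suppose that the $l$th vector is a combination of earlier ones. By Lemma~\ref{rank}, the values of $\Phi$ obey the same relation. The $l$th answer is then a function of the past that does not depend on $s$, and we put $\Lambda_l=0$.

Otherwise we obtain a new unit vector $e_l=\Lambda_lv$, where $\Lambda_l$ combines the first $l$ evaluations and is determined by the past. The $l$th answer is then equivalent to
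\[
\Lambda_lF=s\Lambda_l\Phi+\sigma\langle G,e_l\rangle.
\]
Given the past, the component of $G$ orthogonal to the earlier vectors is standard normal, by induction. In particular so is $\langle G,e_l\rangle$.

The chain rule gives ${\rm KL}(P_s\|P_0)=s^2\E_s\sum_l(\Lambda_l\Phi)^2/(2\sigma^2)$. Lemma~\ref{rank}, applied along each path to $\Lambda=\sum_l(\Lambda_l\Phi)\Lambda_l$, gives $\sum_l(\Lambda_l\Phi)^2\le\tau/(2^d-\tau)$.

Next, $\E_s\{\partial N(\bm x)\mid{\cal T}\}=\sum_l\beta_l\langle G,e_l\rangle$ with predictable coefficients $\beta_l=\langle\partial v(\bm x),e_l\rangle$. Its second moment is $\E_s\sum_l\beta_l^2$. Apply Lemma~\ref{rank} to $\Lambda=\sum_l\beta_l\Lambda_l$.
\end{proof}

By the same chain rule, the divergence bounds add when several functions with independent masks are evaluated in any interleaved order.

To build copulas, divide $[0,1]^d$ into $m^d$ congruent cells. A point $\bm u$ has a cell index $\gamma\in\{0,\dots,m-1\}^d$ and a local coordinate $\bm t=m\bm u-\gamma$. Let the functions $F_\gamma$ be smooth and vanish near the boundary of $[0,1]^d$. Then
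\begin{equation}\label{patch}
u_1\cdots u_d+m^{-d}F_\gamma(\bm t)
\end{equation}
is a copula with density $1+\partial F_\gamma(\bm t)$, provided that this is nonnegative. It gives every cell probability $m^{-d}$. An evaluation of \eqref{patch} involves one cell only.

\subsection*{Appendix 2}

We prove Theorem~\ref{exact} in steps [1]--[3] and Theorem~\ref{extreme} in step [4]. We may assume $\eta<1$. Put $\zeta=\eta/(10n)$.

\bigskip\noindent
[1]. \emph{The class.} The densities of ${\cal M}$ form a compact subset of $L^1$. Hence the cube has a partition into $r$ boxes such that averaging over the boxes changes each $C_\theta$ by at most $\zeta$ in total variation. Call the index $a\in\{1,\dots,r\}$ of a box its \emph{label}, and let $p_\theta(a)$ be its probability. Put $\varphi_a=2\pi a/r$.

Choose a strictly positive trigonometric polynomial $g$ with mean one such that $(2\pi)^{-1}\int_{-\pi/r}^{\pi/r}g\ge1-\zeta$. A Fej\'er kernel mixed with a small constant will do. Let $g_d$ be the $d$-fold periodic antiderivative of $g-1$ with mean zero. The addition formulas give a finite expansion
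\begin{equation}\label{trig}
g_d(\varphi+y_1+\dots+y_d)=\sum_{h=1}^{H}s_h(\varphi)\prod_j\psi_{hj}(y_j),\qquad|s_h|\le s_*,
\end{equation}
where each $\psi_{hj}(y)$ is $\sin(ly)/l$ or $\cos(ly)/l$ for some integer $l\ge1$.

Let $\Phi_h$ be the signal built from $\psi_{h1},\dots,\psi_{hd}$, and let $N_{\gamma ah}$ be independent copies of the corresponding mask. Let the phases $\xi_\gamma$ be uniform on $[0,2\pi)$, independent of each other and of the masks. Define $C_{[a]}$ by \eqref{patch} with
\begin{equation}\label{hidden}
F_{\gamma a}=\sum_{h=1}^H\{s_h(\xi_\gamma-\varphi_a)\Phi_h+\sigma N_{\gamma ah}\},
\end{equation}
and put $C'_\theta=\sum_ap_\theta(a)C_{[a]}$.

The constants are chosen in the following order. Take $m$ with $n^2\le\zeta m^d$. Take $\sigma$ with $m^drH2^ds_*^2\le\zeta^2\sigma^2$. Take $T$ such that the event $\Omega$, on which all Gaussian coefficients have modulus at most $T$, has probability at least $1-\zeta$. By \eqref{small} and \eqref{trig}, on $\Omega$ the density of $C_{[a]}$ is within $H(s_*+\sigma T)\rho$ of
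\begin{equation}\label{approx}
1+\{\tilde c_a(\bm u)-1\}\prod_j\chi(t_j),\qquad
\tilde c_a(\bm u)=g\Bigl(\xi_\gamma+\omega\sum_jt_j-\varphi_a\Bigr).
\end{equation}
The function \eqref{approx} is at least $\min g$. Take $\delta$ and then $\lambda$ small, and let $\omega\ge2/(\delta\lambda^2)$ be a multiple of $2\pi$. Then $\tilde c_a$ is a probability density that gives each cell mass $m^{-d}$. On $\Omega$, each $C_{[a]}$ is a copula with a positive smooth density, within $\zeta$ of $\tilde c_a$ in total variation. Let $\mathfrak C$ consist of all models $\{C'_\theta\}$ obtained on $\Omega$.

\bigskip\noindent
[2]. \emph{Le Cam distance and the upper bound.} Given an observation from ${\cal M}$, take its label $a$ and draw from $C_{[a]}$. This produces $C'_\theta$ exactly.

Conversely, given an observation from $C'_\theta$, choose the label $a$ for which $\varphi_a$ is closest to $\xi_\gamma+\omega\sum_jt_j$ modulo $2\pi$. This recovers the mixture component with probability at least $1-2\zeta$. A uniform draw from box $a$ is then within $3\zeta$ of $C_\theta$. So the Le Cam distance is at most $3\zeta$.

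The densities in $\mathfrak C$ have a common Lipschitz constant. One dyadic grid therefore changes all of them by at most $\zeta$ under averaging. With this grid, the estimator of Proposition~\ref{fd} has expected loss at most $b_k({\cal M})+4k\zeta$ throughout $\mathfrak C$.

\bigskip\noindent
[3]. \emph{The lower bound.} Draw the model at random as above, conditionally on $\Omega$, and draw $\theta$ from the prior. Generate $\bm U_i$ by drawing a label $a_i$ from $p_\theta$ and then a point from $C_{[a_i]}$. It suffices to bound the expected loss in this experiment. We let each evaluation reveal all $rH$ summands in \eqref{hidden}, which can only help. We also extend the estimator arbitrarily, within its budget, to answers that come from no model.

We modify the experiment four times.

First, draw $\bm U_i$ from $\tilde c_{a_i}$. This changes the expected loss by at most $n\zeta$. The data are now independent of the masks.

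Second, drop the conditioning on $\Omega$, at a cost of at most $\zeta$.

Third, condition on the event that the observations fall in distinct cells $\gamma_1,\dots,\gamma_n$. This costs at most $\zeta$. The cells are independent of $\theta$, the labels, the phases and the masks. Since $\xi_{\gamma_i}$ is uniform, \eqref{approx} shows that the local coordinates and the phases can now be generated as follows. The $\bm t_i$ are uniform, and
\begin{equation}\label{phase}
\xi_{\gamma_i}=\varphi_{a_i}+Z_i-\omega\sum_jt_{ij}\pmod{2\pi},
\end{equation}
where $Z_i$ has density $g/(2\pi)$. All $\bm t_i$ and $Z_i$ are independent of each other, of the labels and of $\theta$. The phases of the empty cells remain independent and uniform.

Fourth, generate the first $2^d-1$ answers in each cell as if all the coefficients $s_h$ were zero. Generate later answers in cell $\gamma$ from their true conditional law given $\xi_\gamma$ and the earlier answers in that cell. This law is defined, since the first $2^d-1$ answers satisfy the same linear relations for all coefficients. Condition on the data and the phases. By the chain rule and Lemma~\ref{seq}, the Kullback--Leibler divergence between the original record and the modified one is at most $m^drH2^ds_*^2/(2\sigma^2)\le\zeta^2/2$. Pinsker's inequality bounds the cost by $\zeta$.

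In the final experiment, the label $a_i$ is needed only to compute \eqref{phase}. That is needed only when cell $\gamma_i$ is evaluated for the $2^d$th time. So the whole experiment can be run while reading at most $k$ labels. Given $\theta$ and the past, each newly read label has law $p_\theta$. The output is therefore a randomized estimator based on $k$ independent labels, and hence on $k$ observations from ${\cal M}$. Its expected loss is at least $b_k({\cal M})$. Since $(n+3)\zeta\le\eta$, Theorem~\ref{exact} follows.

\bigskip\noindent
[4]. \emph{Extreme-value copulas.} In this step $\partial$ is the mixed derivative in $d-1$ variables. Let $\bm S=(S_1,\dots,S_{d-1},0)$, where the first $d-1$ coordinates have a density $w$ on $[0,\zeta]^{d-1}$. Let $\bm S^{(l)}$ be independent copies, and let $E_1<E_2<\cdots$ be the points of an independent unit Poisson process. The coordinatewise maximum
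\[
\bm Y=\max_l\{\bm S^{(l)}-\bm1\log E_l\}
\]
is max-stable, with distribution function $e^{-V}$. Here $V(\bm y)$ is the mass of the complement of $(-\bm\infty,\bm y]$ under the intensity $e^{-y_d}w(y_1-y_d,\dots,y_{d-1}-y_d)$.

Let $w_0$ be the uniform density, with exponent function $V_0$. For a smooth $W$ with compact support in $(0,\zeta)^{d-1}$, the choice
\begin{equation}\label{spectral}
w=w_0+\Bigl(1+\sum_{j<d}\partial_j\Bigr)\partial W
\end{equation}
gives, when $w\ge0$,
\begin{equation}\label{V}
V(\bm y)=V_0(\bm y)+e^{-y_d}W(y_1-y_d,\dots,y_{d-1}-y_d).
\end{equation}
To see this, note that the change of intensity is minus the $d$-variate mixed derivative of the last term. Integrate it over $(-b,b]^d\setminus(-b\bm1,\bm y]$ for large $b$. That term vanishes at all the corners involved, except possibly at $\bm y$. Formula \eqref{V} also shows that the marginals of $\bm Y$ do not depend on $W$. Hence one evaluation of the copula of $\bm Y$ reveals $W$ at one point at most.

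Repeat step [1] in dimension $d-1$ on the cube $[0,\zeta]^{d-1}$, with local coordinate $\bm t=m\bm x/\zeta-\gamma$. On the left of \eqref{trig} use $g_d(\varphi+y_1+\dots+y_{d-1})/(d-1)$. Put
\[
W_a(\bm x)=\frac{\zeta}{m^d\omega}F_{\gamma a}(\bm t),
\]
and let $w_a$ be given by \eqref{spectral}. Then
\[
\zeta^{d-1}w_a=1+\Bigl(\frac{\zeta}{m\omega}+\frac1\omega\sum_{j<d}\partial_j\Bigr)\partial F_{\gamma a}(\bm t).
\]
Fix $\delta$ and let $\lambda\to0$. Then $\phi_{j,0}''/\omega$, $\phi_{j,2}''/\omega$ and $\phi_{j,1}''(t)/\omega-\chi(t)\psi_j''(\omega t)$ tend to zero uniformly. Together with \eqref{first}, this shows that on $\Omega$ the function $\zeta^{d-1}w_a$ is uniformly close to \eqref{approx}. So we may again choose the constants so that $w_a$ is a density within $\zeta$ of the rescaled $\tilde c_a$ in total variation. Let $C'_\theta$ be the copula of $\bm Y$ for $w=\sum_ap_\theta(a)w_a$.

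The ratio $E_1/E_2$ is uniform. With probability at least $e^{-\zeta}\ge1-\zeta$ we therefore have $\bm Y=\bm S^{(1)}-\bm1\log E_1$. This vector is equivalent to the pair $(\bm S^{(1)},E_1)$, in which $E_1$ is independent noise. Thus the Le Cam distance in step [2] becomes at most $4\zeta$. Step [3] applies in dimension $d-1$, at an additional cost of $n\zeta$. Since $(2n+3)\zeta\le\eta$, Theorem~\ref{extreme} follows.

\subsection*{Appendix 3}

We prove Theorems~\ref{efficiency} and~\ref{robust}. Let $\zeta>0$ be small in terms of $I$ and $\eta$. The letter $K$ denotes constants that depend at most on $I$.

\bigskip\noindent
[1]. \emph{The random model.} In Appendix 1 take
\[
\delta=\frac\zeta d,\quad\sigma=\frac1\zeta,\quad p=\zeta^24^{-d},\quad
T=\sqrt{2\log(2\cdot3^d/p)},\quad\lambda=\frac{\zeta^2}{10dT},\quad\omega=\frac2{\delta\lambda^2}.
\]
Then $\sigma T\rho\le\zeta$, and the event $\Omega=\{\max_\alpha|G_\alpha|\le T\}$ fails with probability at most $p$. Let every $\psi_j$ be a smoothed triangular wave $\psi$ of period $4$. We require $|\psi'|=1$ outside a fraction $\delta$ of each period and $|\psi''|\le K/\delta$. With an independent fair sign $\xi$, put
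\[
F=\xi\Phi+\sigma N,\qquad\bar F=\xi\Phi+\sigma N1_\Omega.
\]
Take $m=\lceil(n^2/\zeta)^{1/d}\rceil$ and independent copies $\bar F_\gamma$ of $\bar F$. Define $C_\theta$ by \eqref{patch} with $F_\gamma=\theta A\bar F_\gamma$, where $A$ is fixed below. Thus $f(\bm u)=A\,\partial\bar F_\gamma(\bm t)$.

By \eqref{small}, $|\partial\bar F|\le1+\zeta$, and $\partial\bar F$ is within $\zeta$ of $\pm1$ outside a set of measure $4\zeta$. Since $\int\partial\bar F=0$, we get $|\int(\partial\bar F)^3|\le K\zeta$. If $A(1+\zeta)\le1$, then $|f|\le1$ and
\[
I(\theta)\ge\int(f^2-\theta f^3)\ge A^2(1-K_0\zeta)
\]
for an absolute constant $K_0$. Put $A^2=I/(1-K_0\zeta)$, which is admissible for small $\zeta$.

Direct differentiation bounds $|\phi_{j,0}''|$ and $|\phi_{j,2}''|$ by $K\lambda\omega/\delta$, and $|\phi_{j,1}''|$ by $K\omega/\delta$. Summing as in \eqref{small} gives $|\partial_jf|\le Km\omega/\delta$. For fixed $\zeta$ we have $T^2=O(d)$, so this is $O(d^5n^{2/d})$. For large $B$, every realization of the model therefore lies in $\mathfrak F(I,L)$.

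\bigskip\noindent
[2]. \emph{One cell.} Let $q_0=\lceil(1-\zeta)2^d\rceil$. Suppose that $\bar F$ is evaluated adaptively $\tau$ times, with record ${\cal G}$. We claim that for every $\bm x$,
\begin{equation}\label{one}
\E\bigl[\E\{\partial\bar F(\bm x)\mid{\cal G}\}^2\bigr]\le(1+\zeta)^2P(\tau\ge q_0)+K\zeta2^{-d}\,\E\tau.
\end{equation}
By conditioning, we may assume that the procedure is deterministic. If it makes no evaluation, the left side is zero by symmetry. So let $\tau\ge1$. The event $\{\tau\ge q_0\}$ contributes at most the first term.

Run the same procedure on $F$, stopping after at most $q_0-1$ evaluations. Let $\tau'$ be their number and ${\cal T}$ their record. The two runs agree on $\Omega$ up to that time, so $\E\tau'\le\E\tau+2^dp\le2\E\tau$. Put $X=\partial F(\bm x)$. By Jensen's inequality, the contribution of $\{\tau<q_0\}$ to \eqref{one} is at most
\[
\E\bigl[1_\Omega\,\E(X\mid{\cal T},1_\Omega)^2\bigr]+4p.
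\]
On $\Omega$,
\[
\E(X\mid{\cal T},1_\Omega)=\E(X\mid{\cal T})+\frac{\Cov(X,1_\Omega\mid{\cal T})}{P(\Omega\mid{\cal T})}.
\]
By the Cauchy--Schwarz inequality, the second moment of the last term on $\Omega$ is at most
\[
\E\{\Var(X\mid{\cal T})P(\Omega^c\mid{\cal T})\}\le(p\,\E X^4)^{1/2}\le K\zeta2^{-d}.
\]

It remains to bound $\E(X\mid{\cal T})$. By Pinsker's inequality, $\E\{\E(\xi\mid{\cal T})^2\}$ is at most twice the mutual information of $\xi$ and ${\cal T}$. That information is at most the average of ${\rm KL}(P_s\|P_0)$ over $s=\pm1$. For the mask, condition also on $\xi$ and use Jensen's inequality. Lemma~\ref{seq} then gives
\[
\E\{\E(X\mid{\cal T})^2\}\le K(\sigma^{-2}+\sigma^2\rho^2)\,\E\frac{\tau'}{2^d-\tau'}\le K\zeta2^{-d}\,\E\tau',
\]
because $2^d-\tau'\ge\zeta2^d$. This proves \eqref{one}.

\bigskip\noindent
[3]. \emph{The lower bounds.} The cells of the observations are uniform, whatever $\theta$ and the model. They are distinct with probability at least $1-\zeta$. Condition on distinct cells $\gamma_1,\dots,\gamma_n$, and let $P_\theta$ now denote the joint law of the model, the data and the randomization. With $f_i=A\,\partial\bar F_{\gamma_i}(\bm t_i)$, we have $dP_\theta/dP_0=\prod_i(1+\theta f_i)$.

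Let ${\cal W}_l$ be everything the estimator has seen after $l$ evaluations. Under $P_0$, the $\bar F_\gamma$ are conditionally independent given ${\cal W}_l$. This follows by induction, since each answer is a function of one $\bar F_\gamma$ and updates only its conditional law. Put $M_{il}=\E_0(f_i\mid{\cal W}_l)$. The likelihood ratio of ${\cal W}_l$ is $\prod_i(1+\theta M_{il})$, and its score is
\[
\sum_i\frac{M_{il}}{1+\theta M_{il}}.
\]
The $i$th summand times the likelihood ratio is $\E_0\{f_i\prod_{j\ne i}(1+\theta f_j)\mid{\cal W}_l\}$. So each summand is a $P_\theta$-martingale in $l$, and it starts at zero. At most one summand changes at each step, so the summands are orthogonal. Writing $M_i=M_{iQ}$, the Fisher information of ${\cal W}_Q$ is
\[
J(\theta)=\sum_i\E_\theta\frac{M_i^2}{(1+\theta M_i)^2}\le\frac1{1-|\theta|}\sum_i\E^{(i)}M_i^2,
\]
where $P^{(i)}$ has density $\prod_{j\ne i}(1+\theta f_j)$ with respect to $P_0$.

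Under $P^{(i)}$, the function $\bar F_{\gamma_i}$ has its prior law and is independent of the data and of the other cells. Moreover $M_i=\E^{(i)}(f_i\mid{\cal W}_Q)$. So \eqref{one} applies, with $\tau$ the number $\tau_i$ of evaluations in cell $\gamma_i$. We have $dP^{(i)}/dP_\theta\le(1-|\theta|)^{-1}$ and $\sum_i\tau_i\le Q$. Hence
\begin{equation}\label{J}
J(\theta)\le\frac{A^2}{(1-|\theta|)^2}\Bigl\{(1+\zeta)^2\Bigl\lfloor\frac Q{q_0}\Bigr\rfloor+K\zeta\frac Q{2^d}\Bigr\}.
\end{equation}
The bound $|M_i|\le A(1+\zeta)$ also gives $J(\theta)\le nA^2(1+\zeta)^2/(1-|\theta|)^2$.

Together, these show that $J(\theta)\le(1+K\zeta)(k+1)I$ for $|\theta|\le\zeta$. The van Trees inequality \citep{gill1995} says that the Bayes mean squared error is at least the reciprocal of the average Fisher information plus the Fisher information of the prior. It applies here because the likelihood ratio is a bounded positive polynomial in $\theta$. The prior density $\zeta^{-1}\cos^2\{\pi\theta/(2\zeta)\}$ on $[-\zeta,\zeta]$ has information $\pi^2/\zeta^2$. Therefore
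\[
R(n,Q)\ge\frac{1-\zeta}{(1+K\zeta)(k+1)I+\pi^2/\zeta^2}.
\]
Taking $\zeta$ small and then $B$ large proves the lower bound in Theorem~\ref{efficiency}(i).

If $Q\le(1-\eta)2^d$ and $\zeta<\eta$, then $Q<q_0$. Now \eqref{J} gives $J\le K\zeta$ on $[-1/2,1/2]$. The total variation distance between the laws of ${\cal W}_Q$ at $\theta=\pm1/2$ is at most $\frac12\int\sqrt J\le K\sqrt\zeta$. The average of the two squared losses is at least $1/4$ for every decision. So $R(n,Q)\ge(1-\zeta)(1-K\sqrt\zeta)/4$, which proves (ii).

\bigskip\noindent
[4]. \emph{The upper bound.} Let $\Delta=k^{-1}\sum_{i\le k}|\tilde f_i-f(\bm U_i)|$. With known marginals, a fine grid makes $k\E\Delta^2\le1/B$. For the rank-based version, note that given its rank $U_{ij}$ has a beta law with mean $\hat U_{ij}$ and variance at most $1/(4n)$. A fine grid then gives $\E\Delta^2\le d^2L^2/n$, and again $k\E\Delta^2\le1/B$.

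Let $S(x)=k^{-1}\sum_{i\le k}\tilde f_i/(1+x\tilde f_i)$. This function is nonincreasing, $|S''|\le16$ on $[-1/2,1/2]$, and
\[
\{\E S(\theta)^2\}^{1/2}\le\{I(\theta)/k\}^{1/2}+4(\E\Delta^2)^{1/2}.
\]
Consider the event on which $|S(\theta)|\le\zeta$ and $|S'(\theta)+I(\theta)|\le\zeta$. By Hoeffding's and Markov's inequalities it fails with probability at most $Ke^{-k\zeta^2/K}+K\E\Delta^2/\zeta^2$. This is at most $\zeta/k$ when $B$ is large. On the event, $-S'\ge I(\theta)-K\zeta\ge I/2$ within distance $2\zeta/I$ of $\theta$. Hence $|\hat\theta-\theta|\le|S(\theta)|/\{I(\theta)-K\zeta\}$. Since $|\hat\theta-\theta|\le1$ always, the risk is at most $(1+K\zeta)/(kI)$ for large $B$. This completes the proof of Theorem~\ref{efficiency}.

\bigskip\noindent
[5]. \emph{Contamination.} The summands of $S$ are bounded by $2$, so under contamination a fine grid gives $\E S(\theta)^2\le K(1/k+\varepsilon^2)$. Also $-S'\ge\frac49k^{-1}\sum_i\tilde f_i^2$ throughout $[-1/2,1/2]$, and $\E f(\bm U_1)^2\ge I/4$. By Chebyshev's inequality, $-S'\ge I/18$ except with probability $K/k$. This proves Theorem~\ref{robust}(i).

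For (ii), use step [1] with $m=1$ and $\zeta<\min(\varepsilon,\eta)$, and let the true parameter be $\theta=\xi/2$. The copula density $c=1+A\,\partial\Phi/2$ is not random, and $|c_\theta-c|\le\zeta/2\le\varepsilon c_\theta$. Hence $\{c-(1-\varepsilon)c_\theta\}/\varepsilon$ is a copula density. With this contamination, the data have density $c$ for every realization of the model, and so carry no information. By Lemma~\ref{seq} and Pinsker's inequality, the records of the evaluations for $\xi=1$ and $\xi=-1$ are within $\sqrt\zeta+2p$ in total variation. The risk is thus at least $(1-\sqrt\zeta-2p)/4$, and (ii) follows for small $\zeta$.

\subsection*{Appendix 4}

We prove Theorem~\ref{closed}. The construction splits a parity into shares and discloses only unordered collections of shares, an idea taken from \cite{ishai2006}.

\bigskip\noindent
[1]. \emph{The model.} The functions $B_0(u^2,v^2)$ and $B_1(u^2,v^2)$ are the distribution functions of the uniform laws on
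\[
D_0=[0,\tfrac12]\times[\tfrac12,1],\qquad D_1=[\tfrac12,1]\times[0,\tfrac12].
\]
Moreover,
\[
R_S(x)=2^{-|S|}\sum_{\bm a\in\{0,1\}^S}\{1+x(-1)^{\sum a_i}\}\prod_{i\in S}B_{a_i}(u_i,v_i).
\]
Hence \eqref{lpn} is the distribution function of the following vector.

Draw $\bm s$ uniformly. On each $S_{jl}$, draw bits $a_i$ uniformly subject to having parity $A_{jl}s_l$. Independently, let $\bm e$ have Bernoulli$(1/8)$ entries with probability $\theta$, and let it be uniform otherwise. On each $S_j$, draw bits $b_i$ uniformly subject to having parity $e_j$. For each $i$, draw independent uniform points of $D_{a_i}$ and $D_{b_i}$, take their coordinatewise maximum and square its coordinates.

Each $a_i$ and each $b_i$ is a fair bit, since $\kappa\ge2$. Every coordinate is therefore the squared maximum of two independent uniform variables, which is uniform. So \eqref{lpn} is a copula. Both the formula and the simulation take $O(d)$ operations.

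\bigskip\noindent
[2]. \emph{Estimation with unlimited computation.} Let $z_i=a_i+b_i$ in $\mathbb F_2$. Almost surely, $z_i=1$ exactly when both coordinates owned by $i$ exceed $1/4$. The parity of $\bm z$ on $S_j$ is $y_j=(\bm A\bm s+\bm e)_j$, so $\bm y$ is observed.

Let ${\cal D}$ be the set of words within Hamming distance $4\kappa$ of the column space of $\bm A$. Hoeffding's inequality gives
\[
P_{\theta=0}(\bm y\in{\cal D})\le2^\kappa e^{-2\kappa},\qquad P_{\theta=1}(\bm y\notin{\cal D})\le e^{-\kappa/2}.
\]
For $\kappa\ge2$, the probability $P_\theta(\bm y\in{\cal D})$ is thus an affine function of $\theta$ with slope above $1/2$. Inverting it at the observed frequency gives an unbiased estimator with variance at most $1/n$.

For a fixed coordinate, the observations below $1/4$ and the pseudo-observations below $1/4$ both form initial segments of the ordered sample. Their sizes differ by $O(\sqrt n)$ in $L^2$. Using pseudo-observations therefore changes the frequency by $O(d/\sqrt n)$ in $L^2$. This proves (i).

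\bigskip\noindent
[3]. \emph{Hardness.} An observation can be generated from the unordered pairs $\{a_i,b_i\}$. These are determined by $\bm z$ and by the bits $a_i$ at the positions where $z_i=0$.

Given $(\bm s,\bm e)$, the vector $\bm z$ is independent of $\bm a$ and uniform subject to the parities $y_j$. Suppose that $\bm z$ does not vanish identically on any $S_{jl}$. Then the disclosed bits $a_i$ form a proper subset of each $S_{jl}$, so they are independent and fair whatever $\bm s$ is. This supposition fails with probability at most $16\kappa^22^{-\kappa}$. Up to that error in total variation, an observation can therefore be generated in polynomial time from $\bm y$ alone. As usual, only the polynomially many digits that the estimator reads need be generated.

At $\theta=0$ the $n$ words $\bm y$ are uniform. At $\theta=1$ they are independent words of the form $\bm A\bm s+\bm e$ with Bernoulli$(1/8)$ noise. Both kinds can be sampled given $\bm A$. Replacing the words one at a time shows that, under LPN, no polynomial-time algorithm distinguishes the two samples with advantage bounded away from zero.

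We may clip $\hat\theta$ to $[0,1]$. An algorithm that accepts with probability $(\hat\theta-1)^2$ shows that $\E_{1}(\hat\theta-1)^2=\E_0(\hat\theta-1)^2+o(1)$, with $\bm A$ uniform on both sides. Since $\hat\theta^2+(\hat\theta-1)^2\ge1/2$, the average of the two risks is at least $1/4-o(1)$. This proves (ii).

\end{document}
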